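# Distributed Common Information Extraction: The Gaussian Rate to Within One Bit, and Sharp Asymptotics for Gaussian and Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, and Chen studied the least rate of a message that leaves two sources with conditional maximal correlation at most $\beta$. For two separate extractors, they gave a multi-letter expression and single-letter upper and lower bounds. In this paper, we prove a converse showing that their upper bound can be improved only slightly for two standard sources. For a Gaussian pair with correlation $\rho$ and any $0<\beta<\rho<1$, the distributed rate is within one bit of $\frac12\log\frac{\rho^2(1-\beta^2)}{\beta^2(1-\rho^2)}$, which a single active extractor achieves. For both the Gaussian pair and the doubly symmetric binary source, the gap between the converse and the single-extractor rate tends to zero as $\beta\to0$, uniformly in $\rho$. The converse allows unlimited interaction and vanishing total variation smoothing. As a consequence, the earlier lower bound is not tight for either source, and in the Gaussian case its error is unbounded. The exact rate at a fixed $\beta\in(0,\rho)$ remains open.

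## I. Introduction

Gács and Körner [1] defined common information through what two terminals can agree on without communicating. Wyner [2] defined it through the variables that make the sources conditionally independent. Yu, Li, and Chen [3] (see also [4]) connected the two notions by the information-correlation function

$$
C_\beta(X;Y)=\inf_{P_{U|XY}:\ \rho_m(X;Y|U)\le\beta} I(XY;U),
$$

where $\rho_m$ is the conditional maximal correlation. It is the rate needed by an extractor that sees both sources and must reduce their correlation to $\beta$. For a Gaussian pair with correlation $\rho\ge\beta$, it equals [3, Thm. 2]

$$
C_\beta(X;Y)=\frac12\log\frac{(1+\rho)(1-\beta)}{(1-\rho)(1+\beta)}. \tag{1}
$$

The same paper considers a distributed problem, in which each source has its own extractor. Its Theorem 10 gives the multi-letter expression

$$
C^{(D)}_\beta=\lim_{n\to\infty}\ \inf_{P_{U|X^n}P_{V|Y^n}:\ \rho_m(X^n;Y^n|UV)\le\beta}\ \frac1n I(X^nY^n;UV).
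$$

The term with $n=1$ is an upper bound $C_\beta^{(D,UB)}$, and a relaxation gives a lower bound $C_\beta^{(D,LB)}$. These bounds are not evaluated there. The later works that we know on relaxed or exact common information, such as [5], [6], concern a common variable that may depend on both sources in an arbitrary way.

The closest converses use a different measure of residual dependence. Tyagi [7] studied the interactive rate needed to make $\frac1nI(X^n;Y^n|M)$ vanish. Liu, Cuff, and Verdú [8] proved his conjecture that interaction does not reduce this rate for binary symmetric sources. For non-interactive Gaussian extractors, Courtade's inequality [9] bounds $I(X^n;Y^n|M)$ from below at every rate. Such results do not settle the present problem, because a block with small maximal correlation can spread its mutual information over many nonlinear modes.

In this paper, we bound the maximal correlation directly. For Gaussian sources, we determine the distributed rate to within one bit for all $0<\beta<\rho<1$ (Theorem 1). We also determine it up to a vanishing additive term as $\beta\to0$ (Theorem 2), and we do the same for the doubly symmetric binary source (Theorem 3). In these senses, it is nearly optimal for one extractor to quantize its source while the other stays silent, even when interaction is allowed.

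The proof transforms $X^n$ into independent Gaussians from left to right, and $Y^n$ from right to left. The correlation between matching coordinates is then controlled by a scalar inequality. The ingredients have earlier sources:

- Conditioning in opposite orders is standard in converses for interactive coding [10], [7].
- The transformations are the Knothe–Rosenblatt maps used by Talagrand [11].
- The scalar inequality is derived from Fathi's entropic form of the Blaschke–Santaló inequality [12].
- Theorem 2 uses weak Gaussian observations to simplify a covariance matrix, as in Eldan [13].

Section II studies the conditional laws that distributed extractors produce. Section III states the problem and the main results, and Section IV concludes. The longer proofs are in the appendices.

### A. Notation and Preliminaries

Logarithms are natural, so one bit is $\log2$. We write $h$ for differential entropy and $\Phi$ for the standard normal distribution function. As in [3],

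$$
\rho_m(X;Y|M)=\sup_{f,g}\frac{\mathbb E\operatorname{cov}(f(X,M),g(Y,M)|M)}{\sqrt{\mathbb E\operatorname{var}(f(X,M)|M)\ \mathbb E\operatorname{var}(g(Y,M)|M)}}.
$$

The smooth version $\widetilde\rho_m^{\,\epsilon}(X;Y|M)$ is the infimum of this quantity over all laws within total variation distance $\epsilon$ of $P_{XYM}$. For a Gaussian or binary pair, the maximal correlation is the absolute Pearson correlation. For independent pairs, it is the largest of the individual maximal correlations [14].

**Property 1** (Fathi [12, Thm. 1.1]). *Let $S_1,S_2$ be nondecreasing functions of one real random variable, with finite second moments and finite differential entropies. Then*

$$
\operatorname{cov}(S_1,S_2)\ge\frac{e^{h(S_1)+h(S_2)}}{2\pi e}. \tag{2}
$$

Fathi's theorem states that $W_2^2(\mu,\nu)\le2D(\mu\|\mathcal N)+2D(\nu\|\mathcal N)$ when $\mu$ is centered, where $\mathcal N$ is the standard Gaussian law. The monotone coupling is optimal on the line. Applying the theorem to the centered versions of $tS_1$ and $S_2$ therefore gives

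$$
t\operatorname{cov}(S_1,S_2)\ge\log t+h(S_1)+h(S_2)-\log2\pi .
$$

The choice $t=2\pi e\cdot e^{-h(S_1)-h(S_2)}$ yields (2).

For $v\in[0,1]$, let $\phi(v)$ be the entropy of a $\{\pm1\}$-valued variable with variance $v$. Set $\phi(v)=\log 2$ for $v>1$.

**Property 2.** *The function $\phi$ is nondecreasing, concave and subadditive, and $\phi(v)/v^{5/6}$ is bounded. For $v,v'\in[0,1]$,*

$$
\phi(v)+\phi(v')\le\log2+\phi(vv'). \tag{3}
$$

Indeed, put $\mu=\sqrt{1-v}$. Then $\phi'(v)=\operatorname{artanh}(\mu)/(2\mu)$ is positive and decreasing in $v$, and $\phi(v)=O(v\log\frac1v)$ near zero. Moreover, $v\phi'(v)=\frac12-\sum_{k\ge1}\mu^{2k}/(4k^2-1)$ is increasing in $v$. Hence $u\mapsto\phi(e^{-u})$ is convex on $[0,\infty)$, which gives (3).

## II. Bilinear Distributions

### A. Definition

**Definition 1.** Fix $c>0$. A law of $(X^n,Y^n)$ is *bilinear* if it has finite second moments and a density

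$$
e^{c\langle x^n,y^n\rangle}a(x^n)b(y^n)
$$

for some nonnegative functions $a,b$. The reference measure is Lebesgue measure in the continuous case, and counting measure on $\{\pm1\}^n\times\{\pm1\}^n$ in the binary case.

In this section, $(X^n,Y^n)$ is bilinear given a random variable $M$, and has finite unconditional second moments. In the continuous case we also assume that $h(X^nY^n|M)$ is finite.

We allow *local observations* $\xi$ and $\eta$. These are the outputs of independent channels with inputs $(X^n,M)$ and $(Y^n,M)$, respectively, with $I(X^n;\xi|M)$ and $I(Y^n;\eta|M)$ finite. They may be absent. Conditioning on them changes only $a$ and $b$.

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define

$$
A=(T,M,\xi,X^{T-1}),\qquad B=(T,M,\eta,Y_{T+1}^n),\qquad W=(A,B),
$$

$$
j=\tfrac1nI(X^n;Y^n|M),\qquad \gamma=I(X_T;B|A),\qquad \gamma'=I(Y_T;A|B).
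$$

We write $\gamma_i(m)$ and $\gamma_i'(m)$ for the last two quantities conditioned on $T=i$ and $M=m$.

### B. Properties

For a law $\pi$ of $(X^n,Y^n)$, let $\Gamma(\pi)=\sum_i\operatorname{cov}_\pi(X_i,Y_i)$ and $I(\pi)=I_\pi(X^n;Y^n)$. The first lemma is the familiar optimality property of entropic couplings [15].

**Lemma 1** (Covariance bound). *If $Q$ is bilinear and $\pi$ has the same two marginals, then*

$$
c\,\Gamma(\pi)-I(\pi)\le c\,\Gamma(Q)-I(Q).
$$

*In particular, $I(Q)\le c\,\Gamma(Q)$.*

*Proof.* The logarithm of the density of $Q$ with respect to the product of its marginals is $c\langle x^n,y^n\rangle-u(x^n)-v(y^n)$. Here $u$ and $v$ are the logarithms of the Laplace transforms of $b$ and $a$. They are convex, and hence bounded below by affine functions. Since $I(Q)\ge0$, they are integrable and $I(Q)<\infty$. If $I(\pi)<\infty$, then

$$
0\le D(\pi\|Q)=I(\pi)-c\,\mathbb E_\pi\langle X^n,Y^n\rangle+\mathbb Eu+\mathbb Ev,
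$$

with equality at $\pi=Q$. This proves the first claim. For the second, take $\pi$ to be the product coupling. ∎

**Lemma 2** (Opposite orders).

*(a) Given $W$, the pair $(X_T,Y_T)$ is bilinear.*

*(b) $h(X_T|Y_T,W)=\frac1nh(X^n|Y^n,M,\xi,\eta)$, and likewise with $X,Y$ exchanged. In the binary case, this holds with $H$ in place of $h$.*

*(c) $\gamma,\gamma'\le j$. If $\xi,\eta$ are absent, then $\gamma=\gamma'=j-I(X_T;Y_T|W)$.*

*Proof.* Given $T=i$ and $W$, the remaining variables have a density of the form

$$
e^{cx_iy_i}\,a'(x_i^n)\,b'(y^i).
$$

This proves (a). It also shows that $X_i$ and $Y^{i-1}$ are independent given $(Y_i,W)$. Thus (b) follows from the chain rule, taken in reverse order for $Y^n$.

Next,

$$
n\gamma\le\sum_iI(X_i;Y^n\eta|M,\xi,X^{i-1})=I(X^n;Y^n|M,\xi)\le nj.
$$

Without $\xi,\eta$, the conditional independence above gives $j=I(X_T;Y^n|A)=\gamma+I(X_T;Y_T|W)$. The claims for $\gamma'$ are symmetric. ∎

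**Lemma 3** (Scalar continuous case). *Let $(X,Y)$ have a bilinear density $q$ on $\mathbb R^2$ with finite entropy, and put*

$$
\theta(q)=\frac{c}{2\pi e}\,e^{h(X|Y)+h(Y|X)}.
$$

*Let $f,g$ be nondecreasing, and suppose that $f(X),g(Y)$ have finite second moments and finite entropies. Then*

$$
\operatorname{cov}(f(X),g(Y))\ge\theta(q)\,\frac{e^{h(f(X))+h(g(Y))}}{2\pi e}. \tag{4}
$$

*Moreover, $\theta(q)<1$ and*

$$
I(X;Y)\ge-\tfrac12\log(1-\theta(q)^2). \tag{5}
$$

*Proof.* Let

$$
\psi(x)=\mathbb E[g(Y)|X=x]=\frac{\int g(y)e^{cxy}b(y)\,dy}{\int e^{cxy}b(y)\,dy}.
$$

The points where both integrals converge absolutely form an interval. Since $X$ has a density, it lies in the interior of this interval almost surely. There $\psi$ is smooth, and $\psi'(x)=c\operatorname{cov}(Y,g(Y)|X=x)>0$. By Property 1, for almost every $x$,

$$
\log\psi'(x)\ge\log\frac c{2\pi e}+h(Y|X=x)+h(g(Y)|X=x).
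$$

We have $h(g(Y)|X)\ge h(g(Y))-I(X;Y)$ and $h(X)-I(X;Y)=h(X|Y)$. Hence

$$
h(\psi(X))=h(X)+\mathbb E\log\psi'(X)\ge\log\theta(q)+h(g(Y)).
$$

Since $\operatorname{cov}(f(X),g(Y))=\operatorname{cov}(f(X),\psi(X))$, a second use of Property 1 gives (4).

Now choose $f,g$ so that $f(X),g(Y)$ are standard normal. Their correlation $r$ is at least $\theta(q)$ by (4). The Gaussian maximum entropy bound gives $I(X;Y)\ge-\frac12\log(1-r^2)$. The left side is finite, so $\theta(q)<1$ and (5) holds. ∎

**Lemma 4** (Scalar binary case). *Let $(X,Y)$ be a binary bilinear pair, and let $\rho=\tanh c$. Then*

$$
\operatorname{cov}(X,Y)\ge\frac{\rho}{(1+\rho)^2}\operatorname{var}(X)\operatorname{var}(Y).
$$

*Proof.* We may assume that $Y$ is not constant. Then $\mathbb E[Y|X=x]=\tanh(z+cx)$ for some real $z$, and

$$
\operatorname{cov}(X,Y)=\frac{\operatorname{var}(X)}2\int_{-c}^c\operatorname{sech}^2(z+u)\,du.
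$$

Also, $\operatorname{var}(Y)=\operatorname{sech}^2(z+u_0)$ for some $|u_0|\le c$. The function $\log\operatorname{sech}^2$ is 2-Lipschitz, so the integral is at least

$$
\operatorname{var}(Y)\int_0^{2c}e^{-2u}\,du=\frac{2\rho}{(1+\rho)^2}\operatorname{var}(Y).\qquad∎
$$

We return to the continuous case with general $n$. Let $f_i$ be $\Phi^{-1}$ applied to the conditional distribution function of $X_i$ given $(M,\xi,X^{i-1})$, evaluated at $X_i$. Define $g_i$ in the same way from $Y_i$ given $(M,\eta,Y_{i+1}^n)$.

Put $f=f_T$ and $g=g_T$. Then $f$ is standard normal and independent of $A$, and $g$ is standard normal and independent of $B$. Define

$$
\Theta_{\xi\eta}=\frac c{2\pi e}\exp\frac{h(X^n|Y^n,M,\xi,\eta)+h(Y^n|X^n,M,\xi,\eta)}n,
$$

and write $\Theta$ for this quantity without $\xi,\eta$.

**Lemma 5** (Entropy bound on correlation).

*(a) $\mathbb E\operatorname{cov}(f,g|W)\ge\Theta_{\xi\eta}\,e^{-\gamma-\gamma'}$.*

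*(b) For every event $\mathcal E$ determined by $(T,M)$,*

$$
\mathbb E\big[\mathbb E[f|W]^2\,1_{\mathcal E}\big]\le2\,\mathbb E[\gamma_T(M)1_{\mathcal E}].
$$

*The same holds for $g$ and $\gamma'_T$.*

*(c) If $\xi,\eta$ are absent, then $\Theta<1$ and*

$$
e^{-2j}\le(1+\mathbb E[fg])(1-\Theta). \tag{6}
$$

*Remark 1.* Since $\mathbb E[fg]\le\rho_m(X^n;Y^n|M)$, inequality (6) is a dimension-free lower bound on the maximal correlation. It is an equality for i.i.d. Gaussian pairs with correlation $r>0$, for which $\Theta=\mathbb E[fg]=r$ and $e^{-2j}=1-r^2$.

*Proof.* Let $\theta(w)$ be the quantity of Lemma 3 for $(X_T,Y_T)$ given $W=w$. By Lemma 2(b), $\mathbb E\log\theta(W)=\log\Theta_{\xi\eta}$. Put

$$
\delta(w)=\tfrac12\log2\pi e-h(f|W=w),
$$

and define $\delta'(w)$ from $g$. Given $A$, the variables $f$ and $X_T$ determine each other almost surely. Hence $\mathbb E[\delta(W)|T,M]=\gamma_T(M)$, and likewise for $\delta'$.

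Given $W=w$, the variables $f$ and $g$ are nondecreasing functions of $X_T$ and $Y_T$. By (4) and the maximum entropy bound,

$$
\operatorname{cov}(f,g|w)\ge\theta e^{-\delta-\delta'},\qquad \operatorname{var}(f|w)\ge e^{-2\delta},\qquad \operatorname{var}(g|w)\ge e^{-2\delta'}. \tag{7}
$$

Part (a) follows by Jensen's inequality. Part (b) follows from $\mathbb E[f^2|T,M]=1$ and $e^{-2\delta}\ge1-2\delta$.

For (c), (7) gives $\operatorname{var}(f+g|w)\ge2e^{-\delta-\delta'}(1+\theta)$. Since $\log(1+e^u)$ is convex, Jensen's inequality yields

$$
1+\mathbb E[fg]\ge\tfrac12\,\mathbb E\operatorname{var}(f+g|W)\ge e^{-2\gamma}(1+\Theta).
$$

Lemma 3 gives $\Theta<1$. The function $-\log(1-e^{2u})$ is convex for $u<0$, so (5) and Lemma 2(c) give $2\gamma\le2j+\log(1-\Theta^2)$. Substituting this proves (6). ∎

## III. Common Information Extraction

### A. Problem Setup

Let $(X^n,Y^n)$ be i.i.d. with zero means, unit variances and correlation $\rho\in(0,1)$. We consider two sources:

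- the Gaussian pair, which is bilinear with $c=\rho/(1-\rho^2)$;
- the doubly symmetric binary source (DSBS) on $\{\pm1\}$, which is bilinear with $c=\operatorname{artanh}\rho$.

In both cases,

$$
c(1-\rho)\le\kappa:=\frac\rho{1+\rho}<\frac12.
$$

The extraction problem in [3] is stated for finite alphabets. We use the same definitions for the Gaussian pair.

A distributed extractor consists of channels $P_{M_1|X^n}$ and $P_{M_2|Y^n}$, and its output is $M=(M_1,M_2)$. A sequence of extractors satisfies the *weak privacy constraint* if

$$
\widetilde\rho_m^{\,\epsilon_n}(X^n;Y^n|M)\le\beta\quad\text{for some }\epsilon_n\to0. \tag{8}
$$

This is the form of the constraint used in the proofs of [3]. The rate $R_{DCIE}(\beta)$ is the infimum of $\limsup\frac1nH(M)$ over distributed extractors satisfying (8). Our converse applies to a larger class.

**Definition 2.** An extractor $P_{M|X^nY^n}$ is *rectangular* if it has a density $a_m(x^n)b_m(y^n)$ with respect to a $\sigma$-finite measure on the values $m$ of $M$. Let $R_{\rm rect}(\beta)$ be the infimum of $\limsup\frac1nI(X^nY^n;M)$ over rectangular extractors satisfying (8).

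Every distributed extractor with finite $I(X^nY^n;M)$ is rectangular. So is the transcript of any interactive protocol with discrete messages and any number of rounds. Public coins may be included in $M$ at no cost. Therefore,

$$
R_{\rm rect}(\beta)\le R_{DCIE}(\beta),\qquad R_{\rm rect}(\beta)\le C_\beta^{(D)}\le C_\beta^{(D,UB)}. \tag{9}
$$

We do not use the equality $R_{DCIE}(\beta)=C^{(D)}_\beta$ stated in [3].

Given the output of a rectangular extractor, the sources are bilinear. In the converses we fix $\rho$, $\beta$ and a sequence of such extractors with finite rates satisfying (8). The symbol $o(1)$ refers to $n\to\infty$. The following lemma is proved in Appendix A.

**Lemma 6** (Vector form of the constraint). *Let $F=F(X^n,\xi,M)$ and $G=G(Y^n,\eta,M)$ take values in $\mathbb R^n$. Suppose that $\mathbb E[F|M]=\mathbb E[G|M]=0$, and that $\mathbb E|F|^4$ and $\mathbb E|G|^4$ are $O(n^2)$. Then*

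$$
\frac1n\mathbb E\langle F,G\rangle\le\frac\beta n\sqrt{\mathbb E|F|^2\,\mathbb E|G|^2}+o(1).
$$

Define the average residual variance and covariance by

$$
\sigma^2=\frac1{2n}\sum_i\mathbb E[\operatorname{var}(X_i|M)+\operatorname{var}(Y_i|M)],\qquad k=\frac1n\sum_i\mathbb E\operatorname{cov}(X_i,Y_i|M).
$$

**Lemma 7** (Residual dependence). *For both sources, $\sigma^2-k\le1-\rho$ and $k\le\beta\sigma^2+o(1)$. Moreover,*

$$
\sigma^2\le\frac{1-\rho}{1-\beta}+o(1),\qquad j\le ck\le\frac{\kappa\beta}{1-\beta}+o(1).
$$

*Proof.* The first bound holds because $2(\sigma^2-k)$ is the average of $\mathbb E\operatorname{var}(X_i-Y_i|M)$, which is at most $2(1-\rho)$. The second is Lemma 6 for $X^n-\mathbb E[X^n|M]$ and $Y^n-\mathbb E[Y^n|M]$. Together they bound $\sigma^2$ and $k$. Finally, $j\le ck$ by Lemma 1. ∎

### B. Main Result

For $0<\beta<\rho<1$, put

$$
D_\beta=\frac{\beta^2(1-\rho^2)}{\rho^2(1-\beta^2)},\qquad \overline R^{(G)}(\beta)=\frac12\log\frac1{D_\beta},\qquad \overline R^{(B)}(\beta)=\log2-\phi(D_\beta).
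$$

These are the rates at which one extractor can reduce the conditional variance of $X$ to $D_\beta$. Below, $R(\beta)$ denotes **any** of the four quantities in (9).

#### 1) Gaussian Sources

The next two theorems are proved in Appendices B and C.

**Theorem 1** (One-bit gap). *For the Gaussian pair and all $0<\beta<\rho<1$,*

$$
\overline R^{(G)}(\beta)-\log\frac{1+3\rho}{1+\rho}\ \le\ R(\beta)\ \le\ \overline R^{(G)}(\beta).
$$

*In particular, the gap is less than one bit.*

**Theorem 2** (Vanishing gap). *For the Gaussian pair and all $0<\beta<\rho<1$,*

$$
R(\beta)\ge\overline R^{(G)}(\beta)-10\,\beta^{1/18}.
$$

*Hence, for fixed $\rho$ and $\beta\to0$,*

$$
R(\beta)=\log\frac1\beta+\log\frac\rho{\sqrt{1-\rho^2}}+O(\beta^{1/18}).
$$

*Remark 2.* The exponent is not optimized, and Theorem 2 improves on Theorem 1 only for extremely small $\beta$. Its purpose is to identify the constant term.

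*Remark 3.* For non-interactive extractors of rate $R$, the inequality of [9] reads $e^{2j}\ge1+\frac{\rho^2}{1-\rho^2}e^{-2R}$. Combined with Lemma 7, it gives only $R\ge\frac12\log\frac1\beta-O(1)$ for fixed $\rho$. This is half of the true growth rate.

#### 2) Binary Sources

The next theorem is proved in Appendix D.

**Theorem 3** (DSBS). *There is a universal constant $L$ such that, for the DSBS and all $0<\beta<\rho<1$,*

$$
\overline R^{(B)}(\beta)-L\beta^{1/3}\ \le\ R(\beta)\ \le\ \overline R^{(B)}(\beta).
$$

Since $D_{s\rho}\to s^2$ as $\rho\to0$, the theorems give the exact cost of reducing a weak correlation by a fixed factor.

**Corollary 1.** *For fixed $s\in(0,1)$,*

$$
\lim_{\rho\to0}R(s\rho)=
\begin{cases}
\log(1/s) & \text{for the Gaussian pair},\\
\log2-\phi(s^2) & \text{for the DSBS}.
\end{cases}
$$

*Remark 4.* The centralized rate $C_{s\rho}$ tends to zero in this limit, because it is at most Wyner's common information. Thus halving a weak Gaussian correlation costs asymptotically nothing for a centralized extractor, and exactly one bit per symbol for distributed ones.

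*Remark 5.* All the lower bounds also hold under the strong constraint $\rho_m(X^n;Y^n|M)\le\beta$. They therefore apply to the rate $K_\beta^{(D)}$ of [3, Thm. 11], for which we claim no upper bound.

#### 3) Comparison with the Earlier Lower Bound

The bound $C_\beta^{(D,LB)}$ of [3] is an infimum that includes $I(XY;UV)$ for every $P_{UV|XY}$ satisfying

$$
U\to X\to Y,\qquad X\to Y\to V,\qquad \rho_m(UX;VY)\le\rho,\qquad \rho_m(X;Y|UV)\le\beta.
$$

**Proposition 1.** *For the Gaussian pair, $C_\beta^{(D,LB)}\le\log\frac2{\sqrt{1-\rho^2}}$ for every $\beta$. For the DSBS and fixed $s\in(0,1)$,*

$$
\limsup_{\rho\to0}C_{s\rho}^{(D,LB)}\le\log2-\phi(s)<\log2-\phi(s^2).
$$

By Theorem 1 and Corollary 1, this bound is therefore not tight for either source. In the Gaussian case its error diverges as $\beta\to0$.

*Proof.* In the Gaussian case, let $(U,V)=(X,Y)+(N_1,N_2)$. Here $(N_1,N_2)$ is a standard Gaussian pair with correlation $-\rho$, independent of the sources. The Markov conditions hold, and $\rho_m(UX;VY)=\rho$ by tensorization. The conditional precision matrix of $(X,Y)$ given $(U,V)$ is $2/(1-\rho^2)$ times the identity. Hence $X,Y$ are conditionally independent, and $I(XY;UV)=\log(2/\sqrt{1-\rho^2})$.

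For the DSBS, fix $\mu>0$ with $(1-s)/2<\mu^2<1/2$. For $u,x\in\{\pm1\}$, put

$$
w(u|x)=\frac{1+\mu ux}2,\qquad \alpha(u,x)=\frac{u-\mu x}{\sqrt{1-\mu^2}}.
$$

Under $w(\cdot|x)$, the function $\alpha$ has mean zero and variance one. For small $\rho$, define

$$
P(u,v|x,y)=w(u|x)\,w(v|y)\,\big(1-\rho\,\alpha(u,x)\alpha(v,y)\big).
$$

The Markov conditions hold. The functions $1,x,\alpha,x\alpha$ form an orthonormal basis, in which the nontrivial singular values of the law of $(UX,VY)$ are $\rho,\rho,\rho^2$. Thus $\rho_m(UX;VY)=\rho$.

Given any $(u,v)$, a first-order expansion in $\rho$ shows that

$$
\operatorname{cov}(X,Y|u,v)=\rho(1-\mu^2)(1-2\mu^2)+O(\rho^2),
$$

while both variances are $1-\mu^2+O(\rho)$. The constraint $\rho_m(X;Y|UV)\le s\rho$ therefore holds for small $\rho$. Also, $I(XY;UV)\to2\log2-2\phi(1-\mu^2)$. Let $\mu^2\downarrow(1-s)/2$ and use $2\phi(\frac{1+s}2)\ge\phi(1)+\phi(s)$. ∎

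## IV. Concluding Remarks

We have limited how far block coding, a second active extractor, and interaction can improve the single-letter upper bound of [3]. For Gaussian sources they save less than one bit. For Gaussian and doubly symmetric binary sources, their saving vanishes as $\beta\to0$.

We have not determined whether the saving is exactly zero at a fixed $\beta\in(0,\rho)$. In the Gaussian case, inequality (11) below shows that there is no saving when $j\le-\frac12\log(1-\beta^2)$. A better scheme would have to leave more conditional mutual information than the Gaussian test channel does, while keeping the same maximal correlation.

## Appendix A: Proof of Lemma 6

Replace $F$ by $\mathbb E[F|X^n,M]/\sqrt n$ and $G$ by $\mathbb E[G|Y^n,M]/\sqrt n$. The two observation channels are independent. Hence, apart from the normalization, this preserves $\mathbb E\langle F,G\rangle$ and does not increase the second or fourth moments. We may thus assume $\mathbb E|F|^4,\mathbb E|G|^4\le b$ for a constant $b$.

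Take $\epsilon=\epsilon_n$, which we may assume positive. Choose a law $Q$ within distance $\epsilon$ of the true law, with $\rho_{m,Q}(X^n;Y^n|M)\le\beta+\epsilon$. Put

$$
t=\epsilon^{-1/4},\qquad F'=F1_{\{|F|\le t\}},\qquad G'=G1_{\{|G|\le t\}}.
$$

By Hölder's inequality,

$$
|\mathbb E\langle F,G\rangle-\mathbb E\langle F',G'\rangle|\le2b/t^2,\qquad \mathbb E|F-F'|\le b/t^3.
$$

The expectation of a function bounded by $t^2$ changes by at most $2t^2\epsilon$ on passing to $Q$.

Let $w(M)=\mathbb E_Q[G'|M]$, in a version with $|w|\le t$ everywhere. Apply the definition of $\rho_{m,Q}$ to each coordinate, and then the Cauchy–Schwarz inequality:

$$
\mathbb E_Q\langle F',G'\rangle\le(\beta+\epsilon)\sqrt{\mathbb E_Q|F'|^2\,\mathbb E_Q|G'|^2}+\mathbb E_Q\langle F',w(M)\rangle.
$$

Since $\mathbb E[F|M]=0$, the last term is at most $b/t^2+2t^2\epsilon$. Also, $\mathbb E_Q|F'|^2\le\mathbb E|F|^2+2t^2\epsilon$, and likewise for $G'$. All the error terms tend to zero with $\epsilon$. ∎

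## Appendix B: Proof of Theorem 1

### A. Achievability

We treat both sources together. Choose $U\to X\to Y$ as follows.

- For the Gaussian pair, let $X=U+Z$, where $U,Z$ are independent centered Gaussians and $\operatorname{var}(Z)=D_\beta$.
- For the DSBS, let $U$ be the output of a binary symmetric channel with $\mathbb E[UX]=\sqrt{1-D_\beta}$.

In both cases, $\operatorname{var}(X|U=u)=D_\beta$ for every $u$. Hence

$$
\rho_m^2(X;Y|U=u)=\frac{\rho^2D_\beta}{1-\rho^2+\rho^2D_\beta}=\beta^2.
$$

The rate $I(XY;U)=I(X;U)$ equals $\overline R^{(G)}(\beta)$ or $\overline R^{(B)}(\beta)$, respectively. Taking $V$ constant gives the upper bound on $C_\beta^{(D,UB)}$.

For $R_{DCIE}$, we use the likelihood encoder, as in the centralized proof of [3]. Fix a rate above $I(X;U)$. By the soft-covering lemma [16], there are codebooks $\{u^n(m)\}$ of this rate with the following property. Let $Q$ be the law under which $M$ is uniform and $(X^n,Y^n)$ has conditional law $\prod_iP_{XY|U=u_i(M)}$. Then $Q_{X^n}$ approaches $P_X^n$ in total variation.

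The first extractor uses $Q_{M|X^n}$, and the second is silent. The resulting joint law is at the same vanishing distance from $Q$. By tensorization, $\rho_{m,Q}(X^n;Y^n|M)=\beta$, so (8) holds.

### B. Converse

Write

$$
R_n=\tfrac1nI(X^nY^n;M),\qquad \Delta_n=\overline R^{(G)}(\beta)-R_n.
$$

We show that $\limsup e^{\Delta_n}\le1+2\kappa=\frac{1+3\rho}{1+\rho}$.

*Case $\beta\ge1/3$.* Apply the maximum entropy bound to $(X^n\pm Y^n)/\sqrt2$:

$$
\tfrac1nh(X^nY^n|M)\le\log2\pi e+\tfrac12\log\big[(\sigma^2+k)(\sigma^2-k)\big].
$$

By Lemma 7, $\sigma^2-k\le1-\rho$ and $\sigma^2+k\le(1-\rho)\frac{1+\beta}{1-\beta}+o(1)$. Thus $R_n$ is at least the centralized rate (1), up to $o(1)$. It follows that

$$
e^{\Delta_n}\le\frac{\kappa(1+\beta)}\beta+o(1)\le4\kappa+o(1)\le1+2\kappa+o(1).
$$

*Case $\beta<1/3$.* By the definition of $\Theta$,

$$
\tfrac1nh(X^nY^n|M)=\log\frac{2\pi e\,\Theta}c+j.
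$$

Since $h(X,Y)=\log(2\pi e\sqrt{1-\rho^2})$, we obtain the identity

$$
e^{\Delta_n}=\Theta\,e^j\,\frac{\sqrt{1-\beta^2}}\beta. \tag{10}
$$

Lemma 6, applied to $(f_1,\dots,f_n)$ and $(g_1,\dots,g_n)$, gives $\mathbb E[fg]\le\beta+o(1)$. By (6), $\Theta\le1-e^{-2j}/(1+\beta)+o(1)$. The quantity $j$ is bounded by Lemma 7, so

$$
e^{\Delta_n}\le\Psi(j)+o(1),\qquad \Psi(j):=\sqrt{\frac{1-\beta}{1+\beta}}\left(e^j+\frac{2\sinh j}\beta\right). \tag{11}
$$

The function $\Psi$ is increasing and convex on $[0,\infty)$, and $\Psi(0)\le1$.

Put $j_0=\beta/(2(1-\beta))\le1/4$. Lemma 7 says that $j\le2\kappa j_0+o(1)$. Moreover,

$$
\Psi(j_0)=\frac{e^{j_0}+(1+2j_0)\,j_0^{-1}\sinh j_0}{\sqrt{1+4j_0}}.
$$

The numerator is convex in $j_0$. It equals $2$ at $j_0=0$, and is less than $2.8<2\sqrt2$ at $j_0=1/4$. On $[0,1/4]$ it therefore lies below the concave function $2\sqrt{1+4j_0}$. Hence $\Psi(j_0)\le2$, and convexity gives

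$$
\Psi(2\kappa j_0)\le(1-2\kappa)\Psi(0)+2\kappa\Psi(j_0)\le1+2\kappa.\qquad∎
$$

## Appendix C: Proof of Theorem 2

For $\beta>1/4$, the claim follows from Theorem 1. Assume $\beta\le1/4$, and multiply both sources by $\sqrt c$. The bilinear coefficient becomes one, while $\Theta$ and $j$ do not change. In these units, Lemma 7 gives, for large $n$,

$$
\sigma^2\le1,\qquad j\le k\le\beta. \tag{12}
$$

The loss in Theorem 1 comes from the term $\mathbb E\big[\mathbb E[f|W]\,\mathbb E[g|W]\big]$, which may be of order $\beta$. We will choose coordinates so that, at each position, one of its two factors is small.

Put $\lambda=\beta^{1/18}$, and take the local observations

$$
\xi=\lambda X^n+\sqrt\lambda\,Z_1,\qquad \eta=\lambda Y^n+\sqrt\lambda\,Z_2,
$$

where $Z_1,Z_2$ are independent standard Gaussian vectors. The Gaussian channel bound and (12) give

$$
\log\frac{\Theta}{\Theta_{\xi\eta}}=\frac1n\big[I(X^n;\xi|Y^n,M)+I(Y^n;\eta|X^n,M)\big]\le\lambda\sigma^2\le\lambda. \tag{13}
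$$

Define the residual covariance matrices

$$
\Sigma_1(m)=\mathbb E[\operatorname{cov}(X^n|\xi,M)\,|\,M=m],\qquad \Sigma_2(m)=\mathbb E[\operatorname{cov}(Y^n|\eta,M)\,|\,M=m].
$$

**Step 1: The two matrices are nearly orthogonal.** We claim that

$$
\mathbb E\operatorname{tr}\big(\Sigma_1(M)\Sigma_2(M)\big)\le\frac{3n\sqrt\beta}\lambda. \tag{14}
$$

Condition on $M=m$, and let $Q$ be the conditional law of the sources. Let $\xi_t=tX^n+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion. By the innovations theorem [17, Ch. 7], the process

$$
\xi_t-\int_0^t\mathbb E[X^n|\xi_s]\,ds
$$

is a standard Brownian motion. Let $N_1$ be its value at time $\lambda$, divided by $\sqrt\lambda$. Then $N_1$ is a standard Gaussian vector, and

$$
S_1:=\mathbb E[X^nN_1^{\mathsf T}]=\frac1{\sqrt\lambda}\int_0^\lambda\mathbb E\operatorname{cov}(X^n|\xi_s)\,ds\ \succeq\ \sqrt\lambda\,\Sigma_1(m).
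$$

Construct $N_2$ and $S_2\succeq\sqrt\lambda\,\Sigma_2(m)$ from $Y^n$ in the same way.

Now form a new coupling $\pi$ of the marginals of $Q$. Make $N_1,N_2$ jointly Gaussian, with cross-covariance $r$ times the identity, where $r=\sqrt\beta$. Then draw $X^n$ given $N_1$ and $Y^n$ given $N_2$ independently. By data processing,

$$
I(\pi)\le-\tfrac n2\log(1-r^2)\le nr^2.
$$

Expand $\mathbb E[X^n|N_1]$ and $\mathbb E[Y^n|N_2]$ in Hermite polynomials. The terms of degree $\ell$ contribute to $\Gamma(\pi)$ with the factor $r^\ell$, and the linear coefficients are $S_1$ and $S_2$. Hence

$$
\Gamma(\pi)\ge r\operatorname{tr}(S_1S_2)-r^2\sqrt{\operatorname{tr}\operatorname{cov}(X^n)\,\operatorname{tr}\operatorname{cov}(Y^n)}.
$$

We have $\operatorname{tr}(S_1S_2)\ge\lambda\operatorname{tr}(\Sigma_1\Sigma_2)$, and Lemma 1 gives $\Gamma(\pi)\le\Gamma(Q)+I(\pi)$. Averaging over $m$ and using (12),

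$$
r\lambda\,\mathbb E\operatorname{tr}(\Sigma_1\Sigma_2)\le n(k+r^2+r^2\sigma^2)\le3n\beta.
$$

This is (14).

**Step 2: Choice of coordinates.** For each $m$, apply the same orthogonal matrix to $X^n$ and $Y^n$, so that $\Sigma_1(m)$ becomes diagonal with nonincreasing entries. The matrix can be chosen measurably in $m$. This preserves bilinearity, $\Theta$, $\Theta_{\xi\eta}$ and $j$. From now on, $A,B,W,f,g$ and $\gamma_i,\gamma_i'$ refer to the new coordinates.

Put $\tau=(\sqrt\beta/\lambda)^{1/2}$, and let $d=d(m)$ be the number of eigenvalues of $\Sigma_1(m)$ above $\tau$. By (14),

$$
\sum_{i>d}(\Sigma_1)_{ii}\le n\tau,\qquad \mathbb E\sum_{i\le d}(\Sigma_2)_{ii}\le\frac{\mathbb E\operatorname{tr}(\Sigma_1\Sigma_2)}\tau\le3n\tau. \tag{15}
$$

Given $(M,\xi,X^d)$, the pair $(X_{d+1}^n,Y_{d+1}^n)$ is bilinear. Under the same conditioning, $X_{d+1}^n$ is independent of $(Y^d,\eta)$ given $Y_{d+1}^n$. The chain rule and Lemma 1 therefore give

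$$
\mathbb E\sum_{i>d}\gamma_i(M)\le I(X_{d+1}^n;Y_{d+1}^n|M,\xi,X^d)\le\mathbb E\langle F,G\rangle,
$$

where

$$
F=X^n-\mathbb E[X^n|M,\xi,X^d],\qquad G=Y^n-\mathbb E[Y^n|M].
$$

The first $d$ coordinates of $F$ vanish, so $\mathbb E|F|^2\le n\tau$ by (15). Also, $\mathbb E|G|^2\le2n$ by (12). Both vectors have fourth moments $O(n^2)$, because rotation preserves the Euclidean norms of the sources. By Lemma 6,

$$
\mathbb E[\gamma_T(M)1_{\{T>d\}}]\le\beta\sqrt{2\tau}+o(1). \tag{16}
$$

The symmetric argument, conditioning on $(M,\eta,Y_{d+1}^n)$, gives

$$
\mathbb E[\gamma_T'(M)1_{\{T\le d\}}]\le\beta\sqrt{6\tau}+o(1). \tag{17}
$$

**Step 3: Bounding the rate.** Put $\bar f=\mathbb E[f|W]$ and $\bar g=\mathbb E[g|W]$. Lemmas 5(b) and 2(c), together with (12), give $\mathbb E\bar f^2,\mathbb E\bar g^2\le2\beta$.

Apply the Cauchy–Schwarz inequality separately on $\{T>d\}$ and $\{T\le d\}$. By Lemma 5(b), (16) and (17),

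$$
|\mathbb E[\bar f\bar g]|\le2\beta\big[(2\tau)^{1/4}+(6\tau)^{1/4}\big]+o(1)\le6\beta\tau^{1/4}+o(1).
$$

Lemmas 6 and 5(a) now imply

$$
\beta+o(1)\ge\mathbb E[fg]=\mathbb E\operatorname{cov}(f,g|W)+\mathbb E[\bar f\bar g]\ge\Theta_{\xi\eta}e^{-2\beta}-6\beta\tau^{1/4}-o(1).
$$

Combining this with (10), (12) and (13), we get

$$
\Delta_n\le\log\frac\Theta\beta+j\le\lambda+3\beta+6\tau^{1/4}+o(1).
$$

Finally, $\tau^{1/4}=\beta^{1/16}\lambda^{-1/8}=\beta^{1/18}$. Hence $\limsup\Delta_n\le10\beta^{1/18}$. ∎

## Appendix D: Proof of Theorem 3

Achievability was shown in Appendix B. In the converse, $L$ denotes a universal constant that may change from line to line. We may assume $\beta\le1/4$. By Lemma 7, $j\le2\rho\beta$ for large $n$.

Take no local observations. For this appendix, define

$$
f=X_T-\mathbb E[X_T|A],\qquad g=Y_T-\mathbb E[Y_T|B],
$$

$$
u=\operatorname{var}(X_T|A),\qquad \bar u=\mathbb E[u|T,M],\qquad v=\operatorname{var}(X_T|W).
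$$

Define $u',\bar u',v'$ in the same way from $Y_T$ and $B$, and put $z=\mathbb E[\bar u\bar u']$. When we apply Lemma 6 to such variables, we mean the vectors of their values for $T=1,\dots,n$.

**Step 1: Bounding the product of the variances.** By Pinsker's inequality and Lemma 2(c),

$$
\mathbb E\big[\mathbb E[f|W]^2\big],\ \mathbb E\big[\mathbb E[g|W]^2\big]\le2j\le4\rho\beta. \tag{18}
$$

Lemmas 2(a) and 4 then give

$$
\mathbb E[fg]\ge\frac\rho{(1+\rho)^2}\,\mathbb E[vv']-4\rho\beta.
$$

For an upper bound, apply Lemma 6 to $wf$ and $g/w$, where

$$
w=\left(\frac{\bar u'+\beta}{\bar u+\beta}\right)^{1/4}.
$$

This weight depends only on $(T,M)$, and is bounded above and away from zero. Both $\mathbb E(wf)^2$ and $\mathbb E(g/w)^2$ are at most

$$
\mathbb E\sqrt{(\bar u+\beta)(\bar u'+\beta)}\le\sqrt{z_1},\qquad z_1:=z+3\beta.
$$

Hence $\mathbb E[fg]\le\beta\sqrt{z_1}+o(1)$. With $\ell=(1+\rho)^2\beta/\rho$, we conclude that

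$$
\mathbb E[vv']\le\ell\sqrt{z_1}+16\beta+o(1). \tag{19}
$$

Next, apply Lemma 6 to $u-\bar u$ and $\bar u'-u'$. This gives $\mathbb E[uu']\ge z-\beta-o(1)$. We also have $|u-v|\le2|\mathbb E[f|W]|$ and $|u'-v'|\le2|\mathbb E[g|W]|$. Thus (18) gives

$$
\mathbb E[vv']\ge z-\beta-8\sqrt{\rho\beta}-o(1).
$$

Combine this with (19), using $\beta\le\sqrt{\rho\beta}$ and $2\ell\sqrt{z_1}\le\ell^2+z_1$. We obtain $z_1\le\ell^2+56\sqrt{\rho\beta}+o(1)$. Since

$$
\ell^2-D_\beta\le\frac{\beta^2}{\rho^2}\big[(1+\rho)^4-1+\rho^2\big]\le16\beta,
$$

it follows that, for large $n$,

$$
z\le D_\beta+73\sqrt{\rho\beta}. \tag{20}
$$

**Step 2: The case $\rho\le\beta^{1/5}$.** By the chain rule, Property 2 and (20),

$$
\begin{aligned}
\tfrac1nH(X^nY^n|M)&\le\mathbb E[\phi(u)+\phi(u')]\\
&\le\mathbb E[\phi(\bar u)+\phi(\bar u')]\\
&\le\log2+\phi(z)\\
&\le\log2+\phi(D_\beta)+L\beta^{1/3}.
\end{aligned}
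$$

Also, $H(X,Y)=2\log2-I(X;Y)\ge2\log2-\rho^2$, and $\rho^2\le\beta^{1/3}$. Therefore,

$$
\tfrac1nI(X^nY^n;M)\ge\log2-\phi(D_\beta)-L\beta^{1/3}.
$$

**Step 3: The case $\rho>\beta^{1/5}$.** Since $z_1\le2$, inequality (19) gives $\mathbb E[vv']\le L\beta^{4/5}$ for large $n$. By Lemma 2(b),

$$
\tfrac1nH(X^nY^n|M)\le H(X_T,Y_T|W)+j.
$$

The pair $(X_T,Y_T)$ is determined by the product $X_T\cdot Y_T$ together with either coordinate. For each value of $W$, choose the coordinate with the smaller variance. By Property 2,

$$
\begin{aligned}
H(X_T,Y_T|W)&\le H(X\cdot Y)+\mathbb E\,\phi(\min\{v,v'\})\\
&\le H(X\cdot Y)+\phi\big(\sqrt{\mathbb E[vv']}\big)\\
&\le H(X\cdot Y)+L\beta^{1/3}.
\end{aligned}
$$

Since $H(X,Y)=H(X\cdot Y)+\log2$, we obtain

$$
\tfrac1nI(X^nY^n;M)\ge\log2-L\beta^{1/3}\ge\overline R^{(B)}(\beta)-L\beta^{1/3}.\qquad∎
$$
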